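# The Price of Being as Sparse as the Leader in Online Composite Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparsity-inducing regularizer can be added to the Stochastically Extended Adversarial (SEA) model without changing the regret bounds, but these bounds do not say whether the decisions are sparse. We ask what it costs to make every decision as sparse as the *leader*, the batch solution on the losses seen so far. Let $V=\sigma_{1:T}^2+\Sigma_{1:T}^2$ be the cumulative stochastic variance plus the cumulative adversarial variation, and suppose the leaders have at most $s$ nonzero entries. For smooth convex losses, the minimax regret of a randomized learner is $\Theta(\sqrt V)$ if it may use $s$ nonzero entries, $\Theta(\sqrt{V\log s})$ if it may use twice as many as the current leader, and $\Theta(\sqrt{sV})$ if it may use no more than the current leader. These rates hold up to an additive term polynomial in $s$ and $\log(dT)$, and they follow from one formula that covers every sparsity cap. For exp-concave losses, only the additive term remains. Finally, if the environment sees each decision before choosing the loss distribution, a learner with $ms$ nonzero entries pays a further $\Theta(\sqrt{T\Sigma_{1:T}^2/m})$. In particular, no deterministic algorithm with sublinear regret can be as sparse as the leader.

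## 1 Introduction

In online composite optimization, a learner repeatedly picks a decision $x_t$ from a convex set $\mathcal X\subseteq\mathbb R^d$ and is charged $\phi_t(x_t)$, where

$$\phi_t(x)=f_t(x)+r(x).\tag{1}$$

The environment supplies $f_t$. The known convex regularizer $r$ is there to produce simple decisions, such as sparse vectors or low-rank matrices [Langford et al., 2009, Xiao, 2010, Duchi et al., 2010]. In the SEA model [Sachs et al., 2022], $f_t$ is drawn from a distribution $\mathcal D_t$ that may depend on the past. With $F_t=\mathbb E_{f\sim\mathcal D_t}[f]$, the difficulty of an environment is described by

$$\sigma_{1:T}^2=\mathbb E\sum_{t=1}^T\sup_{x\in\mathcal X}\mathbb E_{f\sim\mathcal D_t}\|\nabla f(x)-\nabla F_t(x)\|^2,\qquad \Sigma_{1:T}^2=\mathbb E\sum_{t=2}^T\sup_{x\in\mathcal X}\|\nabla F_t(x)-\nabla F_{t-1}(x)\|^2.\tag{2}$$

Let $L_t=\sum_{\tau\le t}\phi_\tau$ and $L_t^*=\min_{x\in\mathcal X}L_t(x)$. The learner is judged by

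$$\mathbb E[\mathrm{Regret}_T]=\mathbb E\Big[\sum_{t=1}^T\phi_t(x_t)-L_T^*\Big].\tag{3}$$

Wang et al. [2024] prove that optimistic composite mirror descent (OptCMD) has regret $O(\sqrt{\sigma_{1:T}^2}+\sqrt{\Sigma_{1:T}^2})$ for smooth convex losses. This is also the rate without $r$, so they conclude that the benefits of the regularizer come at no price. Their theorems, however, do not measure those benefits.

The regularizer itself suggests a way to measure them. Call any minimizer of $L_t$ a *leader*, and let $s_t$ be the smallest number of nonzero entries of a leader. This is the sparsity one would get by solving the regularized problem offline after round $t$. Playing the leader attains it, but can incur linear regret. Exponential weights over all supports of size $s$ multiplies the regret by about $\sqrt{s\log d}$, and does not follow $s_t$. We therefore ask: *how much regret must a learner pay to be as sparse as the leader in every round?*

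We answer this for every constraint of the form $\|x_t\|_0\le\kappa(s_{t-1})$. The cap $\kappa$ divides the sparsities $0,\dots,s$ into $n$ levels (Section 3.2), and the price is a factor $\sqrt n$. The table shows three cases, with $V=\sigma_{1:T}^2+\Sigma_{1:T}^2$.

| Constraint in every round | Levels $n$ | Leading term of the minimax regret |
|---|---|---|
| $\lVert x_t\rVert_0\le s$ | $1$ | $\Theta(\sqrt V)$ |
| $\lVert x_t\rVert_0\le 2s_{t-1}$ | $\lfloor\log_2(s+1)\rfloor+1$ | $\Theta(\sqrt{V\log s})$ |
| $\lVert x_t\rVert_0\le s_{t-1}$ | $s+1$ | $\Theta(\sqrt{sV})$ |

The number of possible supports does not appear in the leading term. The reason is that the leader minimizes $L_t$ over all of $\mathcal X$. If two sparse points are both nearly optimal, their midpoint cannot be much better, so the past losses must be almost affine between them. Our algorithm plays only such near-leaders, and finds online one affine approximation that serves all of them. The affine part is learned at the dimension-free Euclidean rate, and only the small remainder pays for the number of supports.

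Our contributions are as follows.

- We give a randomized algorithm that obeys any given cap and has regret $O(\sqrt{nV})$ for smooth convex losses, plus a term polynomial in $s$ and $\log(dT)$. For exp-concave losses its regret is polylogarithmic in $T$.
- We prove a matching $\Omega(\sqrt{nV})$ lower bound for every cap, using quadratic losses and the $\ell_1$-norm on a Euclidean ball.
- We determine the further price of revealing decisions to the environment. It involves $\Sigma_{1:T}^2$ but not $\sigma_{1:T}^2$.
- We apply the results to $\ell_1$ and trace-norm regularization.

## 2 Related work

**Composite optimization and the SEA model.** Variance and variation bounds for the SEA model are due to Sachs et al. [2022] and Chen et al. [2024]. Wang et al. [2024] extend them to composite losses using the OptCMD method of Scroccaro et al. [2023], and Yu and Zhao [2026] give a recent unified treatment of gradient-variation regret. The subject of this line of work is regret, and we know of no result in it that compares the sparsity of the decisions with that of the leader.

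**Sparse decisions.** On i.i.d. data, dual averaging identifies the optimal support under nondegeneracy or design conditions [Lee and Wright, 2012, Steinhardt et al., 2014]. We assume neither stationarity nor a margin. Gerchinovitz [2013] and Gaillard and Wintenberger [2018] bound the regret in terms of the sparsity of the comparator, but their predictions are mixtures and need not be sparse. Foster et al. [2016] fix a feature budget, aggregate over all supports, and prove computational hardness.

**Sources of our techniques.** The closest idea is due to Carmon et al. [2024]. They split convex losses into a linear part and a nonnegative Bregman remainder, and show that a covering number enters only the lower-order term in the risk of empirical minimizers. Their i.i.d. analysis linearizes at the population optimum. No such point exists in our setting, and Lemma 3 replaces it. Our updates use optimistic mirror descent [Rakhlin and Sridharan, 2013], second-order corrections [Steinhardt and Liang, 2014, Chen et al., 2021] and uniform mixing [Herbster and Warmuth, 1998]. The phases of our main lower bound resemble those for branching experts [Gofer et al., 2013]. Section 5.2 adapts Maurey's sampling argument (see Shalev-Shwartz et al. [2010]) and the classical adversary for deterministic prediction (see Cesa-Bianchi and Lugosi [2006]).

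## 3 Preliminaries

Throughout, $T\ge2$ and $\|\cdot\|$ is the Euclidean norm.

### 3.1 Assumptions

**Assumption 1.** *The set $\mathcal X$ is compact and convex, with diameter at most $D$.*

**Assumption 2.** *Every $f_t$ is convex and differentiable, with $\|\nabla f_t\|\le G$ on $\mathcal X$.*

**Assumption 3.** *The regularizer is convex and lower semicontinuous, with $0\le r\le C$ on $\mathcal X$.*

**Assumption 4.** *The learner knows an integer $s\ge1$ such that $s_t\le s$ for all $t\le T$.*

**Assumption 5.** *Every $\nabla f_t$ is $H$-Lipschitz on $\mathcal X$.*

**Assumption 6.** *Every $\exp(-\alpha f_t)$ is concave on $\mathcal X$.*

Assumption 4 always holds with $s=d$, and Section 6 gives a dimension-free value for the $\ell_1$-norm. Assumptions 5 and 6 are alternatives. Our setting is more demanding than the convex case of Wang et al. [2024] in two respects: convexity and smoothness concern $f_t$ rather than $F_t$, and the learner sees the whole of $f_t$ after round $t$, so that it can compute the leader.

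### 3.2 Sparsity caps

A *cap* is a nondecreasing integer function $\kappa$ on $\{0,\dots,s\}$ with $\kappa(j)\ge j$. A learner is *$\kappa$-sparse* if $\|x_t\|_0\le\kappa(s_{t-1})$ in every round and on every admissible loss sequence. Here $L_0=0$, so $s_0=\min_{x\in\mathcal X}\|x\|_0$. Define

$$k_0=0,\qquad k_{i+1}=\kappa(k_i)+1,\qquad n=\min\{i:k_i>s\}.\tag{4}$$

An $s$-sparse point $x$ has *level* $\ell(x)=i$ if $k_i\le\|x\|_0<k_{i+1}$. The levels are $0,\dots,n-1$.

An environment is *blind* if it chooses $\mathcal D_t$ from the history of rounds $1,\dots,t-1$, without seeing the learner's random draw in round $t$. This is the usual adaptive adversary. It is *observing* if it also sees $x_t$. For deterministic learners the two notions coincide.

## 4 Near-leader OptCMD

This section presents the algorithm and its guarantees in blind environments. The proofs of all theorems are in Appendix A.

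### 4.1 The algorithm

Let $B=GD+C$, which bounds the oscillation of each $\phi_t$ on $\mathcal X$.

**Candidates.** For each support of size at most $s$, the points of $\mathcal X$ with that support can be covered by $(5T)^s$ cells of diameter $D/T$, by the standard volume argument. From each nonempty cell, pick a point at which $r$ is within $C/T$ of its infimum over the cell. This gives a set $\mathcal U$ of $N\le(10dT)^s$ points. Every $s$-sparse $x\in\mathcal X$ has some $u\in\mathcal U$ with

$$\ell(u)=\ell(x)\quad\text{and}\quad L_t(u)\le L_t(x)+B\ \text{ for all }t\le T.\tag{5}$$

**Parameters.** The algorithm takes a switch $\chi\in\{0,1\}$ and a constant $K$, specified in Sections 4.2 and 4.3. Let $\Lambda=\ln(3NT)$ and $\Delta_0=2^{14}nK\Lambda^2+4B$. The algorithm runs in epochs. Each epoch has a width $\Delta\ge\Delta_0$ and uses

$$\eta=2D^2/\Delta,\qquad\beta=4\Lambda/\Delta,\qquad\Gamma=66nK\Delta.$$

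**Near-leaders.** We penalize each candidate by its level and keep those within $\Delta$ of the best:

$$\tilde L_t(u)=L_t(u)+2\Delta\ell(u),\qquad\tilde L_t^*=\min_{u\in\mathcal U}\tilde L_t(u),\qquad A_t=\{u\in\mathcal U:\tilde L_{t-1}(u)\le\tilde L_{t-1}^*+\Delta\}.\tag{6}$$

**A common affine approximation.** Define

$$\delta_t(u,v)=f_t(u)-f_t(v)-\chi\langle\nabla f_t(v),u-v\rangle,\qquad\psi_t=\delta_t-\delta_{t-1}.$$

We linearize $f_t-f_{t-1}$ at a reference point $v$ averaged over a distribution $q_t$. This distribution favors candidates that were approximated poorly while they remained near-leaders:

$$w_t(u)=\mathbf 1[u\in A_{t-1}]\,\max\Big\{1,\ w_{t-2}(u)\Big(1+\frac{a_{t-2}(u)}{6\Gamma}\Big)\Big\},\qquad q_t=\frac{w_t}{\sum_vw_t(v)},\tag{7}$$

$$g_t=\chi\,\mathbb E_{v\sim q_t}[\nabla f_t(v)-\nabla f_{t-1}(v)],\qquad b_t(u)=\mathbb E_{v\sim q_t}[\psi_t(u,v)],\qquad a_t(u)=\mathbb E_{v\sim q_t}[\psi_t(u,v)^2].\tag{8}$$

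By construction,

$$f_t(u)-f_{t-1}(u)=\text{const}+\langle g_t,u\rangle+b_t(u),\qquad b_t(u)^2\le a_t(u).\tag{9}$$

The lag in (7) fixes $q_t$ before $f_{t-1}$ is drawn. This avoids the dependence problem identified by Wang et al. [2024], which would move the supremum in $\sigma_{1:T}^2$ inside the expectation.

**Updates.** For a distribution $p$ on $\mathcal U$, let $\bar p$ be its mean and $\langle p,h\rangle=\mathbb E_{u\sim p}[h(u)]$. Let $\mathcal P(A)$ be the set of distributions on $A$. With $\pi_t=(1-\frac1T)\hat p_t+\frac1{NT}$, put

$$\mathcal R_t(p)=\frac1{2\eta}\|\bar p-\bar{\hat p}_t\|^2+\frac1\beta\mathrm{KL}(p\,\|\,\pi_t).$$

The two steps of OptCMD become

$$p_t=\arg\min_{p\in\mathcal P(A_t)}\ \langle p,\phi_{t-1}\rangle+\mathcal R_t(p),\tag{10}$$

$$\hat p_{t+1}=\arg\min_{p\in\mathcal P(A_t)}\ \langle p,\phi_t+\beta b_t^2\rangle+\mathcal R_t(p).\tag{11}$$

> **Algorithm 1: Near-leader OptCMD**
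>
> Set $\Delta=\Delta_0$, and let round 1 open an epoch. For $t=1,\dots,T$:
>
> 1. Compute $A_t$ by (6).
> 2. If round $t$ opens an epoch, submit the first point of $A_t$ in a fixed order, and let $p_t$ be the point mass there. Observe $f_t$. Set $g_t=0$, reset $w_{t-1},w_t,a_{t-1},a_t$ to zero, and let $\hat p_{t+1}$ be uniform on $\mathcal U$.
> 3. Otherwise, compute (10), submit $x_t\sim p_t$, observe $f_t$, and compute (7), (8) and (11).
> 4. If the sum of $D^2\|g_\tau\|^2$ over the current epoch exceeds $n\Delta^2$, double $\Delta$ and let round $t+1$ open a new epoch.

### 4.2 General convex case

For smooth convex losses, we take $\chi=1$ and $K=HD^2$.

**Theorem 1.** *Under Assumptions 1–5, Algorithm 1 is $\kappa$-sparse, and in every blind environment*

$$\mathbb E[\mathrm{Regret}_T]\le30D\sqrt{n(\sigma_{1:T}^2+\Sigma_{1:T}^2)}+6n\Delta_0,$$

*where $6n\Delta_0=O\big(HD^2n^2s^2\log^2(dT)+n(GD+C)\big)$.*

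**Remark.** For $\kappa\equiv s$ we have $n=1$, and the leading term has the same order as that of unconstrained OptCMD. It is essential here that *all* leaders are sparse, and not only the last one. To see this, let $\mathcal X$ be the simplex and $r=\|\cdot\|_1$. For $T/2$ rounds, take $f_t(x)=\frac12\sum_i\xi_{t,i}x_i^2$ with independent fair bits $\xi_{t,i}$. A 1-sparse learner then faces the experts problem, and for large $T$ it has regret $\Omega(\sqrt{T\log d})$ against the best vertex $i^*$ [Cesa-Bianchi and Lugosi, 2006]. Taking $f_t(x)=1-x_{i^*}$ afterwards makes this vertex a final leader without reducing the regret.

**Remark.** The algorithm stores $(dT)^{O(s)}$ weights. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time learner achieves Theorem 1 in full generality, by the exact-cover reduction of Natarajan [1995]. Let $Q$ be the incidence matrix of $d$ triples on $3s$ elements, and take $\mathcal X=[0,1]^d$, $r=\|\cdot\|_1$ and $f_t(x)=\frac12\|Qx-\mathbf 1\|^2-\langle\mathbf 1,x\rangle$. An exact cover is an $s$-sparse leader with loss zero. Any $s$-sparse point whose support is not an exact cover loses at least $1/2$. Expected regret below $T/4$ therefore finds a cover with probability at least $1/2$.

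### 4.3 Exp-concave case

With exp-concave losses, the past losses are almost constant across near-leaders, so no linear part is needed. We take $\chi=0$ and $K=\max\{1/\alpha,GD\}$.

**Theorem 2.** *Under Assumptions 1–4 and 6, Algorithm 1 is $\kappa$-sparse, and in every blind environment*

$$\mathbb E[\mathrm{Regret}_T]=O\big((1/\alpha+GD)\,n^2s^2\log^2(dT)+nC\big).$$

**Remark.** Fast rates for exp-concave losses usually come from averaging candidates, which destroys sparsity. Algorithm 1 only samples them, and it needs no smoothness. When every $f_t$ is strongly convex, no new algorithm is needed, because playing the leader already has logarithmic regret.

## 5 The price of sparsity

Our lower bounds use what we call *standard instances*. In these, $\mathcal X$ is the Euclidean ball of radius 2, $r=\|\cdot\|_1/\sqrt d$, and the $f_t$ are convex quadratics. Assumptions 1–5 hold with $D=4$, $G=5$, $C=2$ and $H=1$.

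### 5.1 Blind environments

**Theorem 3.** *For every $s\ge1$ and every cap $\kappa$, there is a dimension $d\le2ns$ with the following property. Let $V\ge1$ and $T\ge3d^2V$. On standard instances, every $\kappa$-sparse learner suffers*

$$\mathbb E[\mathrm{Regret}_T]\ge\tfrac16\sqrt{nV}$$

*in some blind environment with $\sigma_{1:T}^2=V$ and $\Sigma_{1:T}^2\le1$, and also in one with $\sigma_{1:T}^2=0$ and $\Sigma_{1:T}^2\le8V$.*

**Remark.** Theorems 1 and 3 match up to an absolute constant when $V$ is large and $T$ is polynomial in $V$. We do not claim that the additive term in Theorem 1 is optimal, but it must grow with $d$. On the simplex, take $f_t(x)=\frac12\sum_{i\notin S_t}x_i^2$, where $S_0=[d]$ and $S_t$ is a random half of $S_{t-1}$. Then $s_t=1$, and a 1-sparse learner has expected regret at least $1/4$ per round for $\log_2d$ rounds.

### 5.2 Observing environments

An observing environment can reward exactly the coordinates that the learner omits. Averaging several draws limits the damage.

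**Theorem 4.** *Under Assumptions 1–5, let Algorithm 1 submit the average of $m$ independent draws from $p_t$. Then $\|x_t\|_0\le m\,\kappa(s_{t-1})$, and in every observing environment*

$$\mathbb E[\mathrm{Regret}_T]\le30D\sqrt{n(\sigma_{1:T}^2+\Sigma_{1:T}^2)}+D\sqrt{T\Sigma_{1:T}^2/m}+6n\Delta_0.$$

**Theorem 5.** *Let $s,m\ge1$, $d=2ms$ and $0<V\le T/(sd)$. Suppose that, before choosing $f_t$, the environment knows a set of at most $ms$ coordinates containing the support of $x_t$. Then, on a standard instance with $\sigma_{1:T}^2=0$ and $\Sigma_{1:T}^2\le V$, it can force*

$$\mathrm{Regret}_T\ge\tfrac16\sqrt{TV/m}.$$

**Remark.** Theorem 5 applies to observing environments, to deterministic learners, and to learners confined to the support of a specified sparsest leader. Thus one can match the size of the leader's support, but not the support itself. It also shows, with $s=1$ and $V=T/d$, that a deterministic learner using at most $d/2$ coordinates has regret $\Omega(T/d)$. Hence OptCMD and the universal algorithm of Wang et al. [2024], whose regret is sublinear, must sometimes use more than $d/2$ coordinates even though $s_t\le1$ throughout.

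## 6 Implications

**$\ell_1$ regularization.** Let $r=\mu\|\cdot\|_1$, and let $\mathcal X$ be a Euclidean ball centered at the origin. If a leader $x$ at time $t\ge1$ has $k$ nonzero entries, the direction $-\mathrm{sign}(x)$ is feasible and changes $L_t$ at rate at most $t(G\sqrt k-\mu k)$. Optimality forces $k\le G^2/\mu^2$, so Assumption 4 holds automatically. Theorem 1 with $\kappa(j)=2j$ gives the following.

**Corollary 1.** *In this setting, let $s=\lceil G^2/\mu^2\rceil$. Under Assumptions 2 and 5, there is a learner that is never more than twice as dense as the current leader and that, in blind environments, has expected regret*

$$O\Big(D\sqrt{(\sigma_{1:T}^2+\Sigma_{1:T}^2)\log(2s)}+HD^2s^2\log^2(2s)\log^2(dT)+(GD+C)\log(2s)\Big).$$

**Trace-norm regularization.** The proofs of Theorems 1 and 2 use sparsity only through the levels and property (5), so rank can take its place. The $d_1\times d_2$ matrices of rank at most $s$ and unit Frobenius norm have an $\varepsilon$-net of size $(9/\varepsilon)^{(d_1+d_2+1)s}$ [Candès and Plan, 2011, Lemma 3.1]. Adding a grid for the norm and forming cells for each rank separately gives $\ln N=O(s(d_1+d_2)\log T)$.

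**Corollary 2.** *Let $\mathcal X$ be a Frobenius ball of $d_1\times d_2$ matrices centered at the origin. Theorems 1 and 2 hold with rank in place of $\|\cdot\|_0$ and with $s(d_1+d_2)\log T$ in place of $s\log(dT)$.*

## 7 Conclusion and future work

We have determined the leading-order price of matching the leader's sparsity in the composite SEA model. A fixed budget that covers all leaders is free, and following the leader through $n$ levels costs a factor $\sqrt n$. Revealing the decisions adds a cost that depends on the adversarial variation but not on the stochastic variance.

Three questions remain. The first is the optimal additive term, and with it the optimal rate for exp-concave losses. The second is whether smoothness of $F_t$ alone suffices for Theorem 1. The third is which loss classes admit efficient algorithms, since our hardness example relies on the leader not being unique.

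## A Theoretical analysis

The lemmas stated here are proved in Appendix B.

### A.1 Proof of Theorem 1

Steps 1–4 hold for every loss sequence and for both choices of $(\chi,K)$. Fix an epoch with rounds $t_0,\dots,t_1$ and width $\Delta$, and recall that $B\le\Delta/4$.

**Step 1: near-leaders are sparse, and the losses are almost affine between them.** Let $\ell_t^*$ be the level of a sparsest leader at time $t$. By (5),

$$L_t^*\le\tilde L_t^*\le L_t^*+B+2\Delta\ell_t^*.\tag{12}$$

**Lemma 1.** *Every $u\in A_t$ satisfies $\|u\|_0\le\kappa(s_{t-1})$ and $L_{t-1}(u)\le L_{t-1}^*+2n\Delta$.*

In particular, the algorithm is $\kappa$-sparse. For a function $h$, define the midpoint gap $J_h(u,v)=\frac{h(u)+h(v)}2-h(\frac{u+v}2)$.

**Lemma 2.** *For all $u,v\in\mathcal X$, we have $|\delta_t(u,v)|\le K$ and $\delta_t(u,v)^2\le16KJ_{f_t}(u,v)$.*

Let $t_0<t\le t_1$ and $u,v\in A_{t-1}$. We have $J_r\ge0$ and $L_{t-2}(\frac{u+v}2)\ge L_{t-2}^*$, so Lemma 1 gives

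$$\sum_{\tau\le t-2}J_{f_\tau}(u,v)\le J_{L_{t-2}}(u,v)\le2n\Delta.$$

By Lemma 2, $\sum_{\tau\le t}\delta_\tau(u,v)^2\le32nK\Delta+2K^2\le33nK\Delta$. Since $\psi_\tau^2\le2\delta_\tau^2+2\delta_{\tau-1}^2$, it follows that

$$\sum_{t_0<\tau\le t,\ \tau\equiv t\ (\mathrm{mod}\ 2)}\psi_\tau(u,v)^2\le\Gamma\qquad\text{for all }u,v\in A_{t-1}.\tag{13}$$

**Step 2: one approximation serves all near-leaders.** Inequality (13) concerns pairs, and the set of near-leaders keeps changing. The next lemma converts it into a guarantee for each candidate.

**Lemma 3.** *Let $M\le T$. For $i\in[M]$, let $S_i\subseteq\mathcal U$ be nonempty and let $e_i:\mathcal U^2\to[0,\infty)$ satisfy $\sum_{j\le i}e_j\le\Gamma$ on $S_i\times S_i$. Starting from $W_0^+=0$, define*

$$W_i=\mathbf 1_{S_i}\max\{1,W_{i-1}^+\},\qquad z_i(u)=\frac{\sum_vW_i(v)e_i(u,v)}{\sum_vW_i(v)},\qquad W_i^+=W_i\Big(1+\frac{z_i}{6\Gamma}\Big).$$

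*If $u\in S_i$ for all $i$ in an interval $I$, then $\sum_{i\in I}z_i(u)\le7\Gamma\ln(2NT)$.*

On each parity class of rounds, (7) is this recursion with sets $A_{t-1}$ and functions $\psi_t^2$, and (13) is its hypothesis.

Suppose that $t_0<i\le j\le t_1$ and that $u\in A_t$ for all $t\in[i,j]$. We apply Lemma 3 to the two parity classes of $[i+1,j]$, and use $|b_i|\le2K$ in round $i$. With (9), this gives

$$\sum_{t=i}^jb_t(u)^2\le4K^2+14\Gamma\Lambda\le15\Gamma\Lambda.\tag{14}$$

**Step 3: regret against a candidate while it remains a near-leader.** Let $\mathbf e_u$ be the point mass at $u$, and let $\mathcal B(p,p')=\frac1{2\eta}\|\bar p-\bar p'\|^2+\frac1\beta\mathrm{KL}(p\|p')$.

**Lemma 4.** *For $t_0<t\le t_1$ and $u\in A_t$,*

$$\langle p_t,\phi_t\rangle-\phi_t(u)\le\mathcal R_t(\mathbf e_u)-\mathcal B(\mathbf e_u,\hat p_{t+1})+\beta b_t(u)^2+\frac\eta2\|g_t\|^2.$$

The definition of $\pi_t$ gives

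$$\mathcal R_i(\mathbf e_u)\le\frac{D^2}{2\eta}+\frac{\ln(NT)}\beta,\qquad\mathcal R_{t+1}(\mathbf e_u)\le\mathcal B(\mathbf e_u,\hat p_{t+1})+\frac1{\beta(T-1)}.$$

Write $\lambda_t=\langle p_t,\phi_t\rangle-\frac\eta2\|g_t\|^2$. For $u$ and $[i,j]$ as in Step 2, summing Lemma 4 and using (14) yields

$$\sum_{t=i}^j\big(\lambda_t-\phi_t(u)\big)\le\frac{D^2}{2\eta}+\frac\Lambda\beta+15\beta\Gamma\Lambda=\frac\Delta4+\frac\Delta4+3960\,nK\Lambda^2\le\frac{3\Delta}4.\tag{15}$$

**Step 4: joining the intervals.** A leader that recently became a near-leader had to make up a deficit, and this deficit pays for the cost in (15). Formally, we show by induction on $j\in[t_0,t_1]$ that

$$\sum_{t=t_0+1}^j\lambda_t\le\tilde L_j^*-\tilde L_{t_0}^*+\frac{3\Delta}4.\tag{16}$$

The case $j=t_0$ is trivial. For $j>t_0$, let $u$ minimize $\tilde L_j$. The deficit $\tilde L_t(u)-\tilde L_t^*$ changes by at most $B$ per round and vanishes at $t=j$, so $u\in A_j$. Let $i\ge t_0+1$ be the smallest index such that $u\in A_t$ throughout $[i,j]$. By (15),

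$$\sum_{t=i}^j\lambda_t\le\tilde L_j^*-\tilde L_{i-1}(u)+\frac{3\Delta}4.$$

If $i=t_0+1$, this implies (16). Otherwise $u\notin A_{i-1}$, so the deficit of $u$ exceeds $\Delta$ at time $i-2$, and exceeds $\Delta-B\ge3\Delta/4$ at time $i-1$. Hence $\sum_{t=i}^j\lambda_t\le\tilde L_j^*-\tilde L_{i-1}^*$. Adding the induction hypothesis for $i-1$ proves (16).

Two terms remain. In the first round of the epoch,

$$\langle p_{t_0},\phi_{t_0}\rangle\le\min_{\mathcal X}\phi_{t_0}+B\le L_{t_0}^*-L_{t_0-1}^*+B.$$

Also, the stopping rule and $\|g_t\|\le2G$ give

$$\frac\eta2\sum_{t=t_0}^{t_1}\|g_t\|^2\le n\Delta+\frac{4G^2D^2}\Delta\le n\Delta+\frac\Delta4.$$

Combining these with (16) and (12),

$$\sum_{t=t_0}^{t_1}\langle p_t,\phi_t\rangle-(L_{t_1}^*-L_{t_0-1}^*)\le2B+2(n-1)\Delta+\frac{3\Delta}4+n\Delta+\frac\Delta4\le3n\Delta.$$

We now sum over epochs. The terms $L^*$ telescope, and the widths add up to at most twice the last width. With $\bar V=\sum_t\|g_t\|^2$, the stopping rule shows that the last width is at most $\max\{\Delta_0,\,2D\sqrt{\bar V/n}\}$. Therefore

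$$\sum_{t=1}^T\langle p_t,\phi_t\rangle-L_T^*\le12D\sqrt{n\bar V}+6n\Delta_0.\tag{17}$$

**Step 5: taking expectations.** For $t\ge2$, formula (7), evaluated in the epoch of round $t-1$, defines a distribution $q_t'$ from $f_1,\dots,f_{t-2}$ alone. Either round $t$ opens an epoch and $g_t=0$, or $q_t=q_t'$. In both cases,

$$\|g_t\|^2\le3\,\mathbb E_{v\sim q_t'}\Big[\|\nabla f_t(v)-\nabla F_t(v)\|^2+\|\nabla F_t(v)-\nabla F_{t-1}(v)\|^2+\|\nabla F_{t-1}(v)-\nabla f_{t-1}(v)\|^2\Big].$$

Since $q_t'$ is fixed before $f_{t-1}$ and $f_t$ are drawn, $\mathbb E[\bar V]\le6\sigma_{1:T}^2+3\Sigma_{1:T}^2$. By (17), Jensen's inequality and $12\sqrt6\le30$,

$$\mathbb E\Big[\sum_{t=1}^T\langle p_t,\phi_t\rangle-L_T^*\Big]\le30D\sqrt{n(\sigma_{1:T}^2+\Sigma_{1:T}^2)}+6n\Delta_0.\tag{18}$$

This holds in both blind and observing environments. In a blind one, $x_t$ and $f_t$ are independent given the past, so $\mathbb E[\phi_t(x_t)-\langle p_t,\phi_t\rangle]=0$. This proves the theorem. ∎

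### A.2 Proof of Theorem 2

With $\chi=0$, every $g_t$ vanishes. By (17), the expected regret in a blind environment is at most $6n\Delta_0$. Substituting $K=\max\{1/\alpha,GD\}$ and $\Lambda=O(s\log(dT))$ gives the bound, and Lemma 1 gives $\kappa$-sparsity. ∎

### A.3 Proof of Theorem 3

We first define the standard instances. Partition $[d]$ into blocks $P_1,\dots,P_M$ of size at most $s$. Let $v_i=\mathbf 1_{P_i}/\sqrt{|P_i|}$, $y_i=\langle v_i,x\rangle$, $Y=\sum_iy_i$ and $\mu=1/\sqrt d$. Given *gains* $c_t\in[-\epsilon,\epsilon]^M$ with $\epsilon\le1/d$, set

$$f_t(x)=\frac12\Big\|x-\sum_iy_iv_i\Big\|^2+\frac{(Y-1)^2}{2M}-\mu\langle\mathbf 1,x\rangle-\sum_ic_{t,i}\,y_i.\tag{19}$$

The Hessian is an orthogonal projector, so $H=1$. On the ball of radius 2,

$$\|\nabla f_t\|\le2+M^{-1/2}+1+\epsilon\sqrt M\le5,\qquad 0\le r\le2.$$

The $v_i$ are orthonormal, so the gradients of two such functions differ by the Euclidean distance between their gain vectors. Let $Z_{t,i}=\sum_{\tau\le t}c_{\tau,i}$ and $Z_t^*=\max_iZ_{t,i}$.

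**Lemma 5.** *(a) If $Z_{t,i}=Z_t^*\ge0$, then $s_t\le|P_i|$ and $L_t^*\le-Z_t^*$.*

*(b) Suppose $c_t$ equals $c$ on a possibly empty set $J$ of blocks and is zero elsewhere. If $x$ has a zero coordinate in each block of $J$, then $\phi_t(x)\ge-\frac{c^2}2\sum_{i\in J}|P_i|$.*

**The environment.** If $n\ge2$, let $n'=n-1$ and create a pair of blocks of size $k_i$ for each $i=1,\dots,n'$, with $k_i$ from (4). If $n=1$, let $n'=1$ and create one pair of singletons. Then $n'\ge n/2$ and $M=2n'\le d\le2ns$.

Let $h=\lfloor T/M\rfloor$ and $\epsilon=\sqrt{V/(Mh)}$. The condition $T\ge3d^2V$ gives $h\ge6$ and $Mh\ge T/2\ge d^2V$, so $\epsilon\le1/d$. There are $n'$ phases, and phase $i$ has two parts.

- *Noise, $h$ rounds.* The two blocks of pair $i$ gain $\epsilon\xi_t$ and $-\epsilon\xi_t$, where $\xi_t$ is a fresh uniform sign. Let $X_i$ be the sum of these $h$ signs.
- *Catch-up, $h$ rounds.* Every block of every later pair gains $\epsilon|X_i|/h$ per round.

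All other gains are zero, including those in any leftover rounds.

**The comparator.** By induction, at the start of phase $i$ all blocks of pairs $i,\dots,n'$ have cumulative gain $\epsilon\sum_{j<i}|X_j|$, and no block has more. Throughout phase $i$, a block of pair $i$ therefore attains $Z_t^*\ge0$. By Lemma 5(a), $s_t\le s$ for all $t$, and $L_T^*\le-\epsilon\sum_i|X_i|$.

**The learner.** In rounds where the gains have mean zero, the learner's expected loss is nonnegative, by Lemma 5(b) with $J=\emptyset$. In a catch-up round of phase $i<n'$, Lemma 5(a) gives $s_{t-1}\le k_i$. Thus $\|x_t\|_0\le\kappa(k_i)<k_{i+1}$, and $x_t$ has a zero in every rewarded block. By Lemma 5(b), the expected loss over this catch-up part is at least

$$-h\cdot\frac d2\cdot\frac{\epsilon^2\,\mathbb E[X_i^2]}{h^2}=-\frac{d\epsilon^2}2\ge-\frac\epsilon2.$$

Hölder's inequality gives $\mathbb E|X_i|\ge(\mathbb EX_i^2)^{3/2}/(\mathbb EX_i^4)^{1/2}\ge\sqrt{h/3}$. Since $h\ge6$,

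$$\mathbb E[\mathrm{Regret}_T]\ge n'\epsilon\Big(\sqrt{h/3}-\frac12\Big)\ge\frac{n'\epsilon\sqrt h}3=\frac13\sqrt{\frac{n'V}2}\ge\frac16\sqrt{nV}.$$

**Variance and variation.** Each noise round has variance $2\epsilon^2$, so $\sigma_{1:T}^2=2\epsilon^2n'h=V$. The mean gains change only at the boundaries between parts. There are at most $M$ boundaries, each contributing at most $M\epsilon^2$, so $\Sigma_{1:T}^2\le M^2\epsilon^2\le1$.

For the second environment, fix a sign sequence on which the learner's expected regret is at least its average over the signs. Then $\sigma_{1:T}^2=0$. Consecutive noise rounds contribute at most $8\epsilon^2$ each to the variation, and each boundary contributes at most $4M\epsilon^2$. Hence $\Sigma_{1:T}^2\le4V+4\le8V$. ∎

### A.4 Proof of Theorem 4

The sparsity bound follows from Lemma 1. In round 1, $p_1$ is a point mass, so $\phi_1(x_1)=\langle p_1,\phi_1\rangle$.

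For $t\ge2$, let $x_t'$ be a copy of $x_t$ that is independent of $(x_t,\mathcal D_t,f_t)$ given the past. Write $\Phi_t=F_t+r$. The function $\Phi_{t-1}$ is determined by the past, so $\mathbb E[\Phi_{t-1}(x_t)-\Phi_{t-1}(x_t')]=0$. Moreover, $\mathbb E\|x_t-x_t'\|^2\le D^2/m$. By Cauchy–Schwarz,

$$\mathbb E[\Phi_t(x_t)-\Phi_t(x_t')]=\mathbb E\big[(F_t-F_{t-1})(x_t)-(F_t-F_{t-1})(x_t')\big]\le\frac D{\sqrt m}\Big(\mathbb E\sup_x\|\nabla F_t(x)-\nabla F_{t-1}(x)\|^2\Big)^{1/2}.$$

Convexity gives $\mathbb E[\Phi_t(x_t')-\langle p_t,\Phi_t\rangle]\le0$. Since $f_t$ is drawn from $\mathcal D_t$ after $x_t$ and $p_t$ are fixed, the right-hand side above also bounds $\mathbb E[\phi_t(x_t)-\langle p_t,\phi_t\rangle]$. Its sum over $t$ is at most $D\sqrt{T\Sigma_{1:T}^2/m}$, and adding (18) completes the proof. ∎

### A.5 Proof of Theorem 5

Use (19) with $2m$ blocks of size $s$ and $\epsilon=\sqrt{V/(2mT)}\le1/d$. A set of $ms$ coordinates contains at most $m$ whole blocks. In each round, the environment gives gain $\epsilon$ to $m$ blocks that are not contained in the known set, and zero to the others.

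By Lemma 5(b), $\phi_t(x_t)\ge-ms\epsilon^2/2\ge-\epsilon/4$. Half of the blocks gain in each round, so $Z_T^*\ge\epsilon T/2$. Lemma 5(a) then gives $s_t\le s$ for all $t$, and

$$\mathrm{Regret}_T\ge\frac{\epsilon T}2-\frac{\epsilon T}4=\sqrt{\frac{TV}{32m}}\ge\frac16\sqrt{\frac{TV}m}.$$

Each $\mathcal D_t$ is a point mass, and $\|c_t-c_{t-1}\|^2\le2m\epsilon^2$. Hence $\sigma_{1:T}^2=0$ and $\Sigma_{1:T}^2\le V$. ∎

## B Supporting lemmas

### B.1 Proof of Lemma 1

Let $i=\ell_{t-1}^*$. By (6) and (12), every $u\in A_t$ satisfies

$$L_{t-1}(u)+2\Delta\ell(u)\le L_{t-1}^*+B+\Delta+2\Delta i<L_{t-1}^*+2\Delta(i+1).$$

Since $i+1\le n$ and $\ell(u)\ge0$, the second claim follows. Since $L_{t-1}(u)\ge L_{t-1}^*$, we also get $\ell(u)\le i$. Therefore $\|u\|_0\le k_{i+1}-1=\kappa(k_i)\le\kappa(s_{t-1})$. ∎

### B.2 Proof of Lemma 2

**Smooth case.** Let $\varphi(\theta)=f_t(v+\theta(u-v))$ on $[0,1]$. Its derivative is nondecreasing and $K$-Lipschitz. With $a=\varphi'(1)-\varphi'(0)$, we have $0\le\delta_t(u,v)\le a\le K$. Moreover,

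$$J_{f_t}(u,v)=\frac12\int_0^{1/2}\big(\varphi'(1-\theta)-\varphi'(\theta)\big)d\theta\ge\frac12\int_0^{a/(2K)}(a-2K\theta)\,d\theta=\frac{a^2}{8K}.$$

**Exp-concave case.** Here $\delta=\delta_t(u,v)=f_t(u)-f_t(v)$, so $|\delta|\le GD\le K$. Since $1/K\le\alpha$, the function $e^{-f_t/K}$ is concave. Applying this at the midpoint gives $J_{f_t}(u,v)\ge K\ln\cosh(\delta/(2K))$. For $|x|\le1$, we have $\ln\cosh x\ge\ln(1+x^2/2)\ge x^2/4$. Hence $J_{f_t}(u,v)\ge\delta^2/(16K)$. ∎

### B.3 Proof of Lemma 3

The idea is that the multiplicative updates create at most half of all the weight that is ever added, so no weight can become large.

Write $|W|=\sum_uW(u)$ and $\rho_i=\sum_{j\le i}e_j$. For $W\ge0$, define

$$\mathcal V_i(W)=\frac1{|W|}\sum_{u,v}W(u)W(v)\rho_i(u,v),\qquad\mathcal V_i(0)=0.$$

This function is continuous. Suppose $W\ne0$ is supported on a set $S$ with $\rho_i\le\Gamma$ on $S\times S$, and let $q=W/|W|$. Then, for $u\in S$,

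$$\frac{\partial\mathcal V_i}{\partial W(u)}=\mathbb E_{v\sim q}[\rho_i(u,v)+\rho_i(v,u)]-\mathbb E_{v,v'\sim q}[\rho_i(v,v')]\in[-\Gamma,2\Gamma].\tag{20}$$

Set $W_0=W_{M+1}=0$ and $S_{M+1}=\emptyset$, and let $W_i'=W_i\mathbf 1_{S_{i+1}}$. Then $W_i'\le W_i$ and $W_i'\le W_{i+1}$. The weights start and end at zero, so the total weight removed equals the total weight added:

$$\Omega:=\sum_{i=0}^M(|W_i|-|W_i'|)=\sum_{i=0}^M(|W_{i+1}|-|W_i'|).$$

Let $\gamma=\sum_{i=1}^M(|W_i^+|-|W_i|)$ be the weight created by the multiplicative updates. Weight is added only by these updates and by newcomers of weight 1, so $\Omega\le NM+\gamma$.

By the definition of $z_i$, and because $\mathcal V_0=0$,

$$6\Gamma\gamma=\sum_{i=1}^M\big(\mathcal V_i(W_i)-\mathcal V_{i-1}(W_i)\big)=\sum_{i=1}^M\big(\mathcal V_i(W_i)-\mathcal V_i(W_{i+1})\big).$$

The segment from $W_i$ to $W_i'$ is supported on $S_i$, where $\rho_i\le\Gamma$. The segment from $W_i'$ to $W_{i+1}$ is supported on $S_{i+1}$, where $\rho_i\le\rho_{i+1}\le\Gamma$ (for $i=M$ it is trivial). By (20),

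$$\mathcal V_i(W_i)-\mathcal V_i(W_{i+1})\le2\Gamma(|W_i|-|W_i'|)+\Gamma(|W_{i+1}|-|W_i'|).$$

Summing gives $6\Gamma\gamma\le3\Gamma\Omega\le3\Gamma(NM+\gamma)$, and so $\gamma\le NM$.

Now let $u\in S_i$ throughout $I$. Its weight is at least 1 at the start of $I$, and it never exceeds $1+\gamma\le2NT$. Thus

$$\prod_{i\in I}\Big(1+\frac{z_i(u)}{6\Gamma}\Big)\le2NT.$$

Finally, $z_i(u)\le\Gamma$, and $\ln(1+x)\ge6x/7$ on $[0,1/6]$. Taking logarithms proves the lemma. ∎

### B.4 Proof of Lemma 4

Write $\hat p=\hat p_{t+1}$. Because of the entropy term, the minimizers in (10) and (11) have full support on $A_t$. The Bregman divergence of both objectives is $\mathcal B$, so

$$\langle\hat p,\phi_t+\beta b_t^2\rangle+\mathcal R_t(\hat p)+\mathcal B(\mathbf e_u,\hat p)=\phi_t(u)+\beta b_t(u)^2+\mathcal R_t(\mathbf e_u),$$

$$\langle p_t,\phi_{t-1}\rangle+\mathcal R_t(p_t)+\mathcal B(\hat p,p_t)=\langle\hat p,\phi_{t-1}\rangle+\mathcal R_t(\hat p).$$

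Add these identities, drop $\mathcal R_t(p_t)\ge0$, and apply (9). This gives

$$\langle p_t,\phi_t\rangle-\phi_t(u)\le\mathcal R_t(\mathbf e_u)-\mathcal B(\mathbf e_u,\hat p)+\beta b_t(u)^2+\text{term (a)}+\text{term (b)},$$

where

$$\text{term (a)}=\langle g_t,\bar p_t-\bar{\hat p}\rangle-\frac1{2\eta}\|\bar p_t-\bar{\hat p}\|^2\le\frac\eta2\|g_t\|^2,$$

$$\text{term (b)}=\langle p_t,b_t\rangle-\langle\hat p,b_t+\beta b_t^2\rangle-\frac1\beta\mathrm{KL}(\hat p\|p_t).$$

We have $\beta|b_t|\le8K\Lambda/\Delta\le1/2$, and $e^{x-x^2}\le1+x$ for $x\ge-1/2$. The variational formula for relative entropy then gives

$$\langle\hat p,-\beta b_t-\beta^2b_t^2\rangle-\mathrm{KL}(\hat p\|p_t)\le\ln\langle p_t,e^{-\beta b_t-\beta^2b_t^2}\rangle\le\ln\big(1-\beta\langle p_t,b_t\rangle\big)\le-\beta\langle p_t,b_t\rangle.$$

Hence term (b) is at most zero. ∎

### B.5 Proof of Lemma 5

Write $y^-=\max\{-y,0\}$. Then $\|x\|_1-\langle\mathbf 1,x\rangle=2\sum_jx_j^-\ge2\sum_ly_l^-\ge0$.

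**(a)** Dropping the first square in (19),

$$L_t(x)\ge\frac t{2M}(Y-1)^2-Z_t^*Y+\sum_l\big[(Z_t^*-Z_{t,l})\,y_l+2\mu t\,y_l^-\big].$$

Each bracket is nonnegative, because $0\le Z_t^*-Z_{t,l}\le2\epsilon t\le2\mu t$. The first two terms are minimized at $Y^*=1+MZ_t^*/t$, which lies in $[1,2]$ because $M\epsilon\le1$. The point $Y^*v_i$ belongs to $\mathcal X$ and attains the resulting lower bound. It is therefore a leader, and $s_t\le|P_i|$. Also, $L_t^*\le L_t(v_i)=-Z_t^*$.

**(b)** A zero coordinate in block $i$ contributes $y_i^2/|P_i|$ to $\|x-\sum_ly_lv_l\|^2$. Dropping the other nonnegative terms,

$$\phi_t(x)\ge\sum_{i\in J}\Big(\frac{y_i^2}{2|P_i|}-cy_i\Big)\ge-\frac{c^2}2\sum_{i\in J}|P_i|.\qquad∎$$
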